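# Balanced Latin Hypercube Sampling for Low-Discrepancy Simulation of Elliptic Diffusions in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We simulate $N=2^L$ copies of a uniformly elliptic diffusion in $\mathbf R^d$ by the Euler scheme on $[0,T]$. The coefficients are bounded together with all their derivatives, and the initial law is a product measure with Gaussian tails, such as a point mass. At each step the ranks of the particles form a Latin hypercube, which we extend by $d$ balanced random coordinates to obtain the increments. Every particle has exactly the law of the Euler chain, and a step costs $\mathcal O(N(\log N)^{2d+1})$ operations. We prove that the root mean square star discrepancy of the particles with respect to that law is $\mathcal O(N^{-1}(\log N)^{6d+4})$, uniformly in the number of steps. The mesh must be graded near the observation time, which adds $\mathcal O(\log N)$ steps to a uniform mesh. In the limit we obtain $N$ exact solutions whose largest discrepancy over all times in $[T/N,T]$ obeys the same bound in expectation. For boxes involving a fixed number of arbitrary times in that interval, a variant has variance $\mathcal O(N^{-4/3})$ up to logarithms. For two-time boxes of Brownian motion, no rule with $N$ paths has worst-case mean square error $o(N^{-5/3})$.

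## 1 Introduction

A diffusion equation can be solved by moving $N$ particles at random and counting those that fall in a given region. No spatial grid is needed, but the error decreases only like $N^{-1/2}$. Quasi-Monte Carlo (QMC) quadrature achieves almost $N^{-1}$ in every fixed dimension. We ask whether a random walk simulation can do the same, although its number of random inputs grows without bound as the time step decreases.

Let $0=t_0<\dots<t_P=T$ and $h_j:=t_j-t_{j-1}$. The Euler scheme for $dX=b(X)\,dt+\sigma(X)\,dB$ in $\mathbf R^d$ is

$$x^j=\Psi_j(x^{j-1},Z^j),\qquad \Psi_j(x,z):=x+h_jb(x)+\sqrt{h_j}\,\sigma(x)z, \tag{1}$$

where the $Z^j$ are independent, with the standard Gaussian law $\gamma$ on $\mathbf R^d$. The law $c_p$ of $x^p$ is approximated by the empirical measure of $N$ copies,

$$c^p:=\frac1N\sum_{k=1}^N\delta_{x_k^p}.$$

An *orthant* is a set $O(a):=\{y\in\mathbf R^s:y\le a\}$, with $a\in(-\infty,+\infty]^s$ and the componentwise order. For a finite signed measure $\nu$ we put

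$$D(\nu):=\sup_a|\nu(O(a))|.$$

Then $D(c^p-c_p)$ is the star discrepancy of the particles. For independent copies it is of order $N^{-1/2}$.

Morokoff and Caflisch [17] and Lécot and El Khettabi [15] reordered the particles at each step and moved them with QMC points. L'Ecuyer et al. [16] randomized this approach (Array-RQMC) and proved a variance bound $\mathcal O(N^{-3/2})$ for a stratified one-dimensional version. El Haddad et al. [7] drove the sorted walk with extended Latin hypercube samples. They observed a variance exponent of $1.43$ over one hundred steps. They left open both a variance bound and the treatment of more complex diffusions.

In higher dimension, stratified chains are studied in [8]. For sorting along a Hilbert curve, the general result is a variance $o(N^{-1})$ at a fixed number of steps [10]; see also [12, 13]. Du et al. [5] obtain $\mathcal O(N^{-1-1/(d+2)})$ for Metropolis–Hastings chains, under regularity assumptions and at a fixed horizon. Assigning one QMC point to each whole path gives variance $\mathcal O(N^{-2+\epsilon})$ for smooth costs, with a constant that depends on the number of steps [4, 12]. Bounds that are uniform in the discretization are given in [19] for a constant diffusion coefficient.

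We do not match the particles with a point set fixed in advance. Their ranks already form a Latin hypercube, and we append random coordinates that are balanced against it. We call this *balanced Latin hypercube sampling* (BLHS). For smooth bounded elliptic coefficients, a product initial law with Gaussian tails, and a mesh graded near the observation time, BLHS gives discrepancy $N^{-1}$ up to logarithms. The exponent is optimal, it holds in every dimension, and the bound is independent of the number of steps. We know of no earlier scheme with such a guarantee for variable coefficients in dimension $d\ge2$.

The sampler is assembled from known tools. The signs come from the self-balancing walk of Alweiss et al. [1], applied to differences of pairs as in kernel thinning [6]. Recursive halving with sub-Gaussian signs on dyadic boxes was used by Bansal and Jiang [3]. The identity block that guards against bad integrands appears in [3, 11]. The methods of [3, 6] extract $N$ points from about $N^2$ samples; for the uniform law, $(1+\epsilon)N$ samples suffice [9]. Here no particle is discarded and the target law is unknown. The main new ingredient is an inequality of Koksma–Hlawka type for elliptic diffusions (Proposition 2). It shows that the error of the whole simulation exceeds the discrepancy of a single step by logarithmic factors only.

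Section 2 constructs BLHS and bounds its quadrature error. Section 3 describes and analyzes the random walk. Section 4 passes to continuous time and treats observations at several times.

## 2 Numerical Integration

Let $N=2^L$ with $L\ge2$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The choice $q=L$ is convenient because, for at most $N^A$ variables $Y_i$,

$$\big\|\max_i|Y_i|\big\|_L\le2^A\max_i\|Y_i\|_L. \tag{2}$$

Positive constants $C,c$ may depend on the dimensions and, later, on $b,\sigma,T$ and the initial tails. They never depend on $N$, the mesh or the orthants.

We first recall the walk of [1], with a proof of the version we need. Let $w_1,\dots,w_n$, with $n\le N$, be vectors of Euclidean norm at most $1$. Put $\Lambda:=4L^2$, $S_0:=0$ and $S_i:=S_{i-1}+\varepsilon_iw_i$. As long as $|\langle S_{i-1},w_i\rangle|\le\Lambda$, the sign $\varepsilon_i=\pm1$ is drawn with conditional mean $-\langle S_{i-1},w_i\rangle/\Lambda$. From the first violation onwards, fair independent signs are used.

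**Lemma 1.** *Each $\varepsilon_i$ is a fair sign. For every vector $\theta$ and $2\le q\le L$,*

$$\|\langle\theta,S_n\rangle\|_q\le C\sqrt q\,L\,|\theta|.$$

*Proof.* The law of the signs is invariant under a global change of sign, so each is fair. Let $\mathscr E_i$ be the event that no violation occurs in the first $i$ steps. We claim that

$$E\big[e^{\langle\theta,S_i\rangle}1_{\mathscr E_i}\big]\le e^{\Lambda|\theta|^2/2}\quad\text{for all }\theta. \tag{3}$$

Put $\beta:=\langle\theta,w_i\rangle$ and $\theta':=\theta-\beta w_i/\Lambda$. By Hoeffding's lemma, the left side is at most $e^{\beta^2/2}E[e^{\langle\theta',S_{i-1}\rangle}1_{\mathscr E_{i-1}}]$. Since $\beta^2+\Lambda|\theta'|^2\le\Lambda|\theta|^2$, the claim follows by induction.

On $\mathscr E_n$, (3) gives the required moment bound. Applying (3) to $S_{i-1}$ with $\theta=\pm w_i$ gives $\Pr(\mathscr E_n^c)\le2Ne^{-\Lambda/2}\le N^{-L}$. As $|S_n|\le N$, the event $\mathscr E_n^c$ contributes at most $|\theta|$ to the norm. □

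The sample is built in three stages.

**Encode the ranks.** Let $y=(y_1,\dots,y_N)$ be a list of points in $\mathbf R^s$, where $s=0$ is allowed. Sort the list by each coordinate, breaking ties by index. This gives $N$ rank vectors in $\{0,\dots,N-1\}^s$. A dyadic box is a product of blocks $\{i2^l,\dots,(i+1)2^l-1\}$ with $0\le l\le L$. The $k$th rank vector lies in $(L+1)^s$ dyadic boxes. Let $v_k(y)$ be its incidence vector, normalized to length $1$.

An initial segment of ranks is a disjoint union of at most $L$ blocks. Hence for every orthant $O$ there is a vector $\theta$ with

$$1_O(y_k)=\langle\theta,v_k(y)\rangle\ \text{ for all }k,\qquad|\theta|\le(L+1)^s. \tag{4}$$

**Append one coordinate.** Let unit vectors $v_1,\dots,v_N$ be given, and let $e_1,\dots,e_N$ be the canonical basis of $\mathbf R^N$. Initially all indices form one group, attached to $[0,1)$. To split a group, pair its indices in increasing order and run the walk on the vectors

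$$\tfrac13\big((v_k-v_{k'})\oplus(e_k-e_{k'})\big),$$

one for each pair $(k,k')$. Give $k$ the resulting sign and $k'$ the opposite sign. Attach the positive indices to the left half of the interval and the others to the right half. In each round, all groups are split with independent randomness. After $L$ rounds every index has its own interval of length $1/N$. Its new coordinate is drawn uniformly from that interval, independently of the others.

**Append $d$ coordinates.** Let $y^1,\dots,y^J$ be lists of dimension at most $s$, with positive weights $\pi_1,\dots,\pi_J$ summing to $1$. We produce $U_k=(U_k^1,\dots,U_k^d)$ one coordinate at a time. For the $i$th coordinate, extend every list by $U^1,\dots,U^{i-1}$ and apply the preceding stage to $v_k:=\bigoplus_r\sqrt{\pi_r}\,v_k(y^r)$, computed from the extended lists. The case $J>1$ is needed only in Sect. 4.

**Proposition 1.** *The points $U_1,\dots,U_N$ form a Latin hypercube, and each is uniformly distributed on $[0,1)^d$. For square-integrable functions $f_k$,*

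$$\mathrm{Var}\Big(\sum_kf_k(U_k)\Big)\le CL^2\sum_k\mathrm{Var}\big(f_k(U_k)\big). \tag{5}$$

*For every $r$, every orthant $O$ and every $u\in[0,1]^d$,*

$$\Big\|\sum_k1_O(y_k^r)\big(1_{\{U_k\le u\}}-u_1\cdots u_d\big)\Big\|_L\le C\pi_r^{-1/2}L^{s+d+2}. \tag{6}$$

*For $J=1$, the construction takes $\mathcal O(NL^{s+d+1})$ operations.*

*Proof.* The Latin property holds by construction. Given all earlier rounds, the next sign $\varepsilon_k$ of index $k$ is fair, and each final draw is uniform. Hence $U_k$ is uniform.

Consider the conditional expectations of $f_k(U_k)$ along the rounds and final draws. The increment in a round is $a_k\varepsilon_k$, where $a_k$ is known before the round. Lemma 1 with $\theta=0\oplus(a_k)$ bounds the conditional variance of $\sum a_k\varepsilon_k$ over a group by $CL^2\sum a_k^2$. Different groups are conditionally independent, and so are the final draws. Summing the variances of the martingale increments gives (5).

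For (6), consider first a single new coordinate and the sum $\sum_k\langle\theta,v_k\rangle(1_{\{U_k\le u\}}-u)$. In each round only the group whose interval contains $u$ contributes to the increment. Its contribution is $a\sum\varepsilon_k\langle\theta,v_k\rangle$, with a common factor $|a|\le1/2$. In the final draw only one index contributes. By Lemma 1, the $L^L$ norm of the sum is at most $CL^{5/2}|\theta|$. Now write

$$1_{\{U_k\le u\}}-u_1\cdots u_d=\sum_{i=1}^d\Big(\prod_{j<i}1_{\{U_k^j\le u_j\}}\Big)\big(1_{\{U_k^i\le u_i\}}-u_i\big)\prod_{j>i}u_j.$$

The factor $1_O(y_k^r)\prod_{j<i}1_{\{U_k^j\le u_j\}}$ is an orthant indicator for the extended list. By (4) it equals $\langle\theta,v_k\rangle$, with $|\theta|\le\pi_r^{-1/2}(L+1)^{s+d-1}$. Conditioning on the earlier coordinates gives (6).

Finally, there are $dL$ rounds. For $J=1$ each vector has $\mathcal O(L^{s+d-1})$ nonzero entries, and a search tree gives access to an entry in $\mathcal O(L)$ operations. □

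We pass from orthants to smooth integrands in the classical way. Fix $R\ge1$ and let $\kappa$ be the coordinatewise projection onto $[-R,R]^s$. For $S\subset\{1,\dots,s\}$, let $\partial_S$ differentiate once in each variable of $S$. Let $(a_S:R)$ be the point whose coordinates outside $S$ equal $R$. The fundamental theorem of calculus gives

$$f(\kappa y)=\sum_S(-1)^{|S|}\int_{[-R,R]^S}\partial_Sf(a_S:R)\,1_{\{y_S\le a_S\}}\,da_S.$$

Let $V(f):=\sum_S\int_{[-R,R]^S}|\partial_Sf(a_S:R)|\,da_S$, with the term $S=\emptyset$ included. For a random finite signed measure $\nu$, Minkowski's inequality yields

$$\|\nu(f\circ\kappa)\|_L\le V(f)\,\sup_O\|\nu(O)\|_L. \tag{7}$$

## 3 Simulation of Diffusion

We consider the initial value problem

$$\frac{\partial c}{\partial t}=\frac12\sum_{i,j}\frac{\partial^2}{\partial x_i\partial x_j}\big((\sigma\sigma^\top)_{ij}\,c\big)-\mathrm{div}(bc),\qquad c(0)=c_0,$$

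whose solution $c(t)$ is the law of $X(t)$. The hypotheses are as follows.

- **(H1)** The functions $b:\mathbf R^d\to\mathbf R^d$ and $\sigma:\mathbf R^d\to\mathbf R^{d\times d}$ are bounded, with bounded derivatives of all orders, and $\sigma\sigma^\top\ge\lambda I$ for some $\lambda>0$.
- **(H2)** The probability measure $c_0$ is a product measure, and $c_0(|x|>R)\le Ce^{-cR^2}$ for all $R>0$.

Smooth nonhomogeneous and anisotropic media are thus included. The algorithm has three parts.

**Sample the initial data.** Generate a BLHS sample with $s=0$, and apply the marginal quantile functions of $c_0$ to obtain $x_1^0,\dots,x_N^0$.

**Extend the ranks.** At step $j$, generate a BLHS sample $U_1,\dots,U_N$ from the single list $(x_1^{j-1},\dots,x_N^{j-1})$, using fresh randomness.

**Move the particles.** Put $Z_k^j:=\Phi^{-1}(U_k)$ componentwise, where $\Phi$ is the standard normal distribution function, and set $x_k^j:=\Psi_j(x_k^{j-1},Z_k^j)$.

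A step costs $\mathcal O(NL^{2d+1})$ operations, and the sampler uses nothing but ranks. As in [7], we also consider the approximation $\tilde c^{p+1}$ before the last quadrature. It is the mixture of $N$ Gaussian laws obtained by applying the transition kernel of step $p+1$ to $c^p$.

We say that the mesh is *graded at* $t_p$, where $p\ge1$, if

$$h_j\le t_p-t_j+N^{-3}t_p\qquad(1\le j\le p). \tag{8}$$

A uniform mesh satisfies (8) whenever $p\ge N^3$. Any uniform mesh becomes graded at $T$ if its last step $h$ is cut into $h/2,h/4,\dots,h/N^3,h/N^3$, which adds $3L$ steps.

**Theorem 1.** *Assume (H1) and (H2).*

*(a) Each particle has the law of the Euler chain. For every square-integrable functional $F$ of that chain,*

$$\mathrm{Var}\Big(\frac1N\sum_kF(x_k^0,\dots,x_k^P)\Big)\le\frac{CL^2}N\,\mathrm{Var}(F). \tag{9}$$

*(b) If the mesh is graded at $t_p$, then*

$$\|D(c^p-c_p)\|_L\le\frac{CL^{6d+4}}N. \tag{10}$$

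*In particular, $\mathrm{Var}(c^p(A))\le CL^{12d+8}N^{-2}$ for every axis-parallel box $A$.*

*(c) If the mesh is uniform, $p<P$ and $p\le N^3$, then the bound (10) holds for $\tilde c^{p+1}-c_{p+1}$.*

The proof uses two lemmas and a proposition. The first lemma says that, after centering and scaling, differentiation with respect to the starting point costs nothing. Its proof uses the Malliavin calculus of the Euler scheme, as in [2].

**Lemma 2.** *Assume (H1). Start (1) at $x^0=x$ and make $n\ge1$ steps of arbitrary lengths, with sum $\tau\le2T$. Put $W:=(x^n-x)/\sqrt\tau$ and $G(x,w):=\Pr(W\le w)$. Then $G$ is smooth and, for all multi-indices $\alpha,\beta$,*

$$|\partial_x^\alpha\partial_w^\beta G(x,w)|\le C_{\alpha,\beta}\prod_{i:\,\beta_i>0}\frac1{1+w_i^2}. \tag{11}$$

*Moreover, each coordinate of $x^n$ has a density bounded by $C/\sqrt\tau$.*

*Proof.* Let $\nabla$ be the gradient with respect to $(Z^1,\dots,Z^n)$, and measure tensors in the Hilbert–Schmidt norm. For $Y_j:=\nabla^k\partial_x^\alpha x^j$, differentiation of (1) gives

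$$Y_j-Y_{j-1}=h_jb_j+\sqrt{h_j}\,\sigma_jZ^j+\sqrt{h_j}\,\rho_j.$$

Here $b_j$ and $\sigma_j$ are the corresponding derivatives of $b(x^{j-1})$ and $\sigma(x^{j-1})$, and $\rho_j$ collects the terms in which a derivative falls on $Z^j$. None of the three depends on $Z^j,\dots,Z^n$. They are bounded when $k+|\alpha|=0$. Otherwise they are bounded by $C|Y_{j-1}|$ plus a polynomial in the derivatives of lower positive order.

The $\rho_j$ are mutually orthogonal, since $j$ is the largest time index in every nonzero entry of $\rho_j$. Burkholder's inequality, Gronwall's lemma and induction on $k+|\alpha|$ therefore give

$$\big\|\max_j|Y_j-Y_0|\big\|_q\le C_{k,\alpha,q}\sqrt\tau\qquad(q\ge2). \tag{12}$$

Thus all moments of all $\nabla^k\partial_x^\alpha W$ are bounded, uniformly in $x$ and the mesh.

Next, with $M_j:=\partial x^n/\partial x^j$,

$$\Gamma:=\nabla W(\nabla W)^\top=\frac1\tau\sum_jh_j\,M_j(\sigma\sigma^\top)(x^{j-1})M_j^\top.$$

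For $0<u<1$, let $i$ be the first index with $t_i>(1-u)\tau$. Then $\sum_{j\ge i}h_j\ge u\tau>\sum_{j>i}h_j$. Apply (12) to the chain restarted at $t_i$. Outside an event of probability $C_qu^{q/2}$, the matrices $Q_j:=\partial x^j/\partial x^i$, $j\ge i$, all satisfy $|Q_j-I|\le1/2$. In that case $M_j=Q_nQ_j^{-1}$ has all singular values at least $1/3$, and so $\Gamma\ge(\lambda u/9)I$. Since $u$ and $q$ are arbitrary, all moments of $(\det\Gamma)^{-1}$ are uniformly bounded.

We use the integration by parts formula [18, Proposition 2.1.4]. For a smooth functional $\Xi$ and a function $\varphi$ that is bounded with all its derivatives, it states that $E[\Xi\,\partial^\beta\varphi(W)]=E[H_\beta\,\varphi(W)]$. Here $E|H_\beta|$ is bounded in terms of finitely many moments of $(\det\Gamma)^{-1}$, $\nabla^kW$ and $\nabla^k\Xi$, independently of $n$.

Any derivative of $E[e^{\mathrm i\xi\cdot W}]$ in $(x,\xi)$ is a finite sum of monomials in $\xi$ times terms $E[\Xi e^{\mathrm i\xi\cdot W}]$, where $\Xi$ is a polynomial in $W$ and its $x$-derivatives. By the formula, these terms decay faster than any power of $|\xi|$. Hence $W$ has a smooth density, and each $x$-derivative of this density stays in a bounded subset of the Schwartz space. Integrating the density gives both assertions. □

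Consequently, the transition layer of a smoothed orthant indicator stays aligned with the faces of the orthant, even though the coefficients couple the coordinates. The next lemma expresses this in terms of variation.

**Lemma 3.** *In the setting of Lemma 2, let $g(x):=\Pr(x^n\le a)$ with $a\in\mathbf R^d$. Let $0<h\le\tau$ and $\delta:=\sqrt{h/\tau}$, and put*

$$f(x,z):=g\big(x+hb(x)+\sqrt h\,\sigma(x)z\big)-g(x).$$

*Then $V(g)\le CR^d$, $V(f)\le C\delta R^{4d+1}$ and $|f(x,z)|\le C\delta(1+|z|)$.*

*Proof.* We have $g(x)=G(x,(a-x)/\sqrt\tau)$. Put $\eta(x,z):=\delta(\sigma(x)z+\sqrt h\,b(x))$. Then $f(x,z)=H(x,z,(a-x)/\sqrt\tau)$, where

$$H(x,z,w):=\int_0^1\eta\cdot\big(\sqrt\tau\,\partial_xG-\partial_wG\big)\big(x+u\sqrt\tau\eta,\;w-u\eta\big)\,du.$$

The pointwise bound follows from (11).

On $[-R,R]^{2d}$, the function $\eta$ and its derivatives of order at most $2d$ are bounded by $C\delta R$. Let $\psi(w):=\sup_{|v|\le CR}(1+(w-v)^2)^{-1}$, so that $\int\psi\le CR$. For a set $S$ of variables among $(x,z)$,

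$$\partial_Sf=\sum_A(-\tau^{-1/2})^{|A|}\,\partial_{S\setminus A}\,\partial_{w_A}H,$$

where $A$ runs over the sets of $x$-variables contained in $S$. The chain rule and (11) give

$$|\partial_{S\setminus A}\,\partial_{w_A}H|\le C\delta R^{2d+1}\prod_{i\in A}\psi(w_i).$$

We integrate over the variables of $S$. A variable in $A$ contributes $\int\tau^{-1/2}\psi((a_i-x_i)/\sqrt\tau)\,dx_i\le CR$. Any other variable contributes $2R$. This proves the bound on $V(f)$. The same computation with $G$ in place of $H$ bounds $V(g)$. □

We state the central estimate for an arbitrary sampler. Let $(\mathscr F_j)$ be a filtration, with the $x_k^0$ measurable for $\mathscr F_0$. Let $x_k^j=\Psi_j(x_k^{j-1},Z_k^j)$, where each $Z_k^j$ is $\mathscr F_j$-measurable and has law $\gamma$ given $\mathscr F_{j-1}$. For use in Sect. 4, we allow $\mathscr F_0$-measurable marks $\chi_k\in\{0,1\}$. Put

$$\mu^j:=\frac1N\sum_k\chi_k\delta_{x_k^j},\qquad\mu_j:=E\mu^j,\qquad\nu_j:=\sum_k\chi_k\,\delta_{x_k^{j-1}}\otimes(\delta_{Z_k^j}-\gamma).$$

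Let $\tilde\mu^{p+1}$ be the image of $\mu^p$ under the transition kernel of step $p+1$.

**Proposition 2.** *Assume (H1), and $N^{-1}\sum_k\Pr(|x_k^0|>R)\le Ce^{-cR^2}$ for all $R>0$. Suppose that, for all orthants $O\subset\mathbf R^d$ and $O'\subset\mathbf R^{2d}$,*

$$\|(\mu^0-\mu_0)(O)\|_L\le\epsilon_0,\qquad\|\nu_j(O')\|_L\le K\quad(1\le j\le p),$$

*where $K\ge1$. Put $\epsilon:=L^d\epsilon_0+L^{4d+2}K/N$.*

*(i) If $h_j\le t_{p+1}-t_j$ for $1\le j\le p$, $h_{p+1}\ge N^{-3}t_p$ and $t_{p+1}\le 2T$, then $\|D(\tilde\mu^{p+1}-\mu_{p+1})\|_L\le C\epsilon$.*

*(ii) If the mesh is graded at $t_p\le T$, then $\|D(\mu^p-\mu_p)\|_L\le C\epsilon$.*

*Proof.* (i) Fix $a\in\mathbf R^d$. Let $g_j(x)$ be the probability that the Euler chain, started from $x$ at time $t_j$, lies in $O(a)$ at time $t_{p+1}$. Put $f_j(x,z):=g_j(\Psi_j(x,z))-g_j(x)$. The measure $\nu_j$ annihilates functions of $x$ alone, so $\mu^j(g_j)-\mu^{j-1}(g_{j-1})=\nu_j(f_j)/N$. Hence

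$$(\tilde\mu^{p+1}-\mu_{p+1})(O(a))=(\mu^0-\mu_0)(g_0)+\frac1N\sum_{j=1}^p\nu_j(f_j), \tag{13}$$

and the terms of the sum are martingale differences. Lemma 3 applies to $f_j$, with $\delta_j^2:=h_j/(t_{p+1}-t_j)\le1$.

Since $b$ and $\sigma$ are bounded, $\Pr(|x_k^j|>R)\le CNe^{-cR^2}$. Take $R:=C_0L$, with $C_0$ so large that each $(x_k^{j-1},Z_k^j)$ lies outside $[-R,R]^{2d}$ with probability at most $N^{-4L}$. The pointwise bound of Lemma 3 and the Cauchy–Schwarz inequality give

$$\|\nu_j(f_j-f_j\circ\kappa)\|_L\le CN\delta_j\,\big\|1+|Z_1^j|\big\|_{2L}\,N^{-2}\le C\delta_j.$$

Together with (7), this yields $\|\nu_j(f_j)\|_L\le C\delta_jL^{4d+1}K$. In the same way, $\|(\mu^0-\mu_0)(g_0)\|_L\le C(L^d\epsilon_0+1/N)$.

Because $t_{p+1}-t_{j-1}\le2(t_{p+1}-t_j)$, we have

$$\sum_{j=1}^p\delta_j^2\le2\int_0^{t_p}\frac{dt}{t_{p+1}-t}\le2\log(1+N^3)\le CL.$$

Martingale differences $Y_j$ satisfy $\|\sum Y_j\|_q^2\le(q-1)\sum\|Y_j\|_q^2$ for $q\ge2$ [21]. Hence (13) has $L^L$ norm at most $C\epsilon$. By bounded convergence, this remains true when some $a_i=+\infty$.

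By Lemma 2, the marginals of $\mu_{p+1}$ are continuous. On each axis, choose at most $N$ points, the last being $+\infty$, which cut the marginal into pieces of mass at most $1/N$. By monotonicity, $D(\tilde\mu^{p+1}-\mu_{p+1})$ exceeds the largest error at the corners of this grid by at most $d/N$. There are at most $N^d$ corners, so (2) proves (i).

(ii) Replace the steps after $t_p$ by one fictitious step $h_{p+1}:=N^{-3}t_p$. By (8), part (i) applies. Put $\zeta:=\sqrt{t_p}/N$. By Chebyshev's inequality, the fictitious step moves a particle by more than $\zeta$ with probability at most $C/N$, whatever its position. Writing $a\pm\zeta$ for the shift of all coordinates, we get

$$\mu^p(O(a))-\mu_p(O(a))\le\tilde\mu^{p+1}(O(a+\zeta))-\mu_{p+1}(O(a-\zeta))+C/N.$$

The marginal densities of $\mu_{p+1}$ are at most $C/\sqrt{t_p}$. The right side is therefore at most $D(\tilde\mu^{p+1}-\mu_{p+1})+C/N$. The lower bound is symmetric. □

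*Proof of Theorem 1.* By Proposition 1, $Z_k^j$ has law $\gamma$ given the past of the whole system, so each particle is an Euler chain. Given that past, the increment at step $j$ of the conditional expectation of $F(x_k^0,\dots,x_k^P)$ is a centered function of $U_k$. We apply (5) at each step, including the initial draw, and sum to obtain (9).

For (b) and (c), use Proposition 2 with $\chi_k=1$. By (6) we may take $\epsilon_0=CL^{d+2}/N$ and $K=CL^{2d+2}$. The error on a box is at most $2^dD(c^p-c_p)$. □

The power of $N$ in (10) cannot be improved: the marginals of $c_p$ are continuous, so $D(c^p-c_p)\ge1/(2N)$ for any $N$ points. The product structure in (H2) serves only to generate the initial sample, since Proposition 2 accepts any sample with Gaussian tails.

On a uniform mesh the bias $D(c_P-c(T))$ is $\mathcal O(1/P)$ [2]. With $P=N$, part (c) therefore approximates the whole distribution function of $X(T)$ with error $N^{-1}$ after $N^2$ operations, up to logarithms. The classical random walk uses $N^2$ particles, hence $N^3$ operations, for the same accuracy.

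Proposition 2 also applies to the one-dimensional algorithm of [7], with $N=n^2$ a power of $4$ and initial data with Gaussian tails. In that sampler, the number of points in an anchored rectangle is a constant plus two hypergeometric counts of size at most $n$, up to a bounded term. Hoeffding's inequality [14] gives $K=C\sqrt{nL}$. On graded meshes, the variance for an interval is thus $\mathcal O(L^{13}N^{-3/2})$, uniformly in the number of steps.

## 4 Observation at Several Times

Since the bounds do not depend on the number of steps, we can let that number tend to infinity. We can also balance the increments against past positions.

**Theorem 2.** *Assume (H1) and (H2), and fix $m\ge1$. There are continuous processes $X_1,\dots,X_N$ on one probability space, each with the law of the diffusion $X$ on $[0,T]$, with the following properties.*

*(a) The discrepancy is small at all times simultaneously:*

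$$E\sup_{T/N\le t\le T}D\Big(\frac1N\sum_k\delta_{X_k(t)}-c(t)\Big)\le\frac{CL^{6d+4}}N.$$

*(b) For all $s_1,\dots,s_m\in[T/N,T]$ and all orthants $O_1,\dots,O_m$,*

$$\mathrm{Var}\Big(\frac1N\sum_k\prod_{i=1}^m1_{O_i}(X_k(s_i))\Big)\le\frac{CL^A}{N^{4/3}}.$$

*Here $C$ may also depend on $m$, and $A$ depends only on $d$ and $m$.*

*Proof.* Take a uniform mesh with $P$ a multiple of $N^{10}$, and write $x(t)$ for the Euler chain at a mesh time $t$. For mesh times $s<t<t'$,

$$\Pr\big(1_O(x(t))\ne1_O(x(t'))\mid x(s)\big)\le C\sqrt{\frac{t'-t}{t-s}}. \tag{14}$$

Indeed, given $x(t)=y$, the $i$th coordinate ends on the other side of $a_i$ with probability at most $\min(1,C(t'-t)/(y_i-a_i)^2)$. Integrating against the density bound of Lemma 2 gives (14).

*The sampler.* Consider the dyadic subintervals of $[0,T]$ of length at least $T/N^2$. A *pattern* is a sequence $I_1,\dots,I_r$ of such intervals, with $0\le r\le m$, whose right endpoints satisfy $0=:\tau_0\le\tau_1\le\dots\le\tau_r$. Its *dates* are $0$ and the endpoints of its intervals. Put

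$$n_i:=1+\big\lfloor(\tau_i-\tau_{i-1})/|I_i|\big\rfloor,$$

and call the pattern *essential* if $n_1\cdots n_r\le N^{2/3}$. The lengths $|I_i|$ and the integers $n_i$ determine the pattern. Hence the number $J$ of essential patterns is at most $CL^{2m}N^{2/3}$.

At each step we give weight $1/2$ to the list of current positions. For each essential pattern we add a list with weight $1/(2J)$. It records the current position of each particle and its positions at those dates of the pattern that have been reached. The proof of Theorem 1 applies unchanged to this sampler.

Fix an essential pattern and a product of orthant indicators at its dates. Apply Proposition 2(ii) successively between consecutive distinct dates. Each such segment has at least $N^3$ steps, so it is graded at its end. As the mark $\chi_k$, take the product of the indicators at the dates up to the start of the segment. By (6), we may take $K=C\sqrt J\,L^{(2m+3)d+2}$. Since orthants are stable under intersection, $\epsilon_0$ is supplied by the bound for the preceding segment. After at most $2m$ applications, we find that the empirical mean of the product has variance at most

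$$CL^{A'}J/N^2\le CL^{A'+2m}N^{-4/3},\qquad A'=A'(d,m). \tag{15}$$

*Arbitrary times.* Let $s_1,\dots,s_m\ge T/N$ be mesh times, and round them down to multiples of $T/N^2$. By (14), this changes the product of indicators with probability at most $CN^{-1/2}$. By (9), the empirical mean of the change has variance at most $CL^2N^{-3/2}$.

After rounding, $[0,s_i]$ is a union of at most $2L$ nonoverlapping dyadic intervals. Write $1_{O_i}(x(s_i))$ as $1_{O_i}(x(0))$ plus its increments over these intervals, and expand the product. This gives at most $(2L+1)^m$ terms. Each is an orthant indicator at time $0$ multiplied by the increments over a pattern.

If the pattern is essential, the term is a signed sum of at most $2^m$ products covered by (15). Suppose it is not. Given the path up to $\tau_{i-1}$, the increment over $I_i$ is nonzero with probability at most $Cn_i^{-1/2}$. This follows from (14) when $n_i\ge3$ and is trivial otherwise. The second moment of the term is thus at most $C(n_1\cdots n_r)^{-1/2}\le CN^{-1/3}$. By (9), its empirical mean has variance at most $CL^2N^{-4/3}$. Adding standard deviations proves (b) at mesh times, uniformly in $P$.

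*The limit.* Keep $N$ fixed and let $P\to\infty$. Each linearly interpolated path converges in law to $X$, so the $N$-tuple of paths is tight. Take a convergent subsequence and a representation in which the convergence is almost sure and uniform on $[0,T]$. The marginal densities of $c(t)$ inherit the bound $C/\sqrt t$. Boundaries of orthants are therefore null, and (b) passes to the limit.

Let $D_t$ be the discrepancy in (a). It is a supremum over rational corners, so Fatou's lemma and (10) give $\|D_s\|_L\le CL^{6d+4}/N$ at every multiple $s\ge T/N$ of $T/N^{10}$. By (2), the maximum over these $s$ obeys the same bound.

Put $\zeta:=N^{-2}$. By the fourth moment bound, a given particle moves by more than $\zeta$ during $[s,s+TN^{-10}]$ with probability at most $CN^{-12}$. Outside an event of probability $C/N$, no particle does so in any of these intervals. Comparing $O(a)$ at time $t$ with $O(a\pm\zeta)$ at time $s$ then gives

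$$D_t\le D_s+C\zeta\sqrt N+C/N\qquad(s\le t\le s+TN^{-10}).$$

Since $D_t\le1$ always, (a) follows. □

One might hope for variance near $N^{-2}$ in (b) as well. This is impossible already for $m=2$. The proof is a rank argument in the spirit of Rao's bound for orthogonal arrays [20].

**Theorem 3.** *Let $B$ be a standard real Brownian motion. For any $N$ random paths $\omega_k:[0,1]\to\mathbf R$ and any random real weights $\lambda_k$, there are $s,t\in[1/2,1]$ and $a,a'\in[0,1]$ such that*

$$E\Big(\sum_k\lambda_k1_{\{\omega_k(s)\le a,\ \omega_k(t)\le a'\}}-\Pr\big(B(s)\le a,\ B(t)\le a'\big)\Big)^2\ge cN^{-5/3},$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $n:=\lceil(2N)^{1/3}\rceil$. For $1\le j\le n^2$ and $1\le i\le n$, put

$$s_j:=\frac12+\frac{2j-1}{4n^2},\qquad A_i:=\Big(\frac{2i-2}{2n},\frac{2i-1}{2n}\Big],\qquad A_i':=A_i+\frac1{2n}.$$

Let $\phi(\omega)\in\mathbf R^{n^3}$ have entries $1_{A_i}(\omega(s_j))$, and let $M:=E[\phi(B)\phi(B)^\top]$. We claim that $M\ge(c/n)I$.

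Condition on the values of $B$ at the times $1/2+j/(2n^2)$, $0\le j\le n^2$. The variables $B(s_j)$ are then independent Gaussians, with variance $1/(8n^2)$ and means $m_j$. Let $B_j'$ be a conditionally independent copy of $B(s_j)$. Each $m_j$ is a centered Gaussian with variance in $[1/2,1]$, so $\Pr(m_j\in A_i)\ge c/n$. Consequently $\Pr(B(s_j)\in A_i,\ B_j'\in A_i')\ge c/n$.

For $\xi\in\mathbf R^{n^3}$, put $u_j:=\sum_i\xi_{ji}1_{A_i}$, which vanishes on every $A_i'$. Bounding the second moment below by the expected conditional variance gives

$$\xi^\top M\xi\ge\frac12\sum_jE\big(u_j(B(s_j))-u_j(B_j')\big)^2\ge\frac cn|\xi|^2,$$

which proves the claim.

The matrix $\widehat M:=\sum_k\lambda_k\phi(\omega_k)\phi(\omega_k)^\top$ has rank at most $N\le n^3/2$. Applying $\widehat M-M$ to an orthonormal basis of the kernel of $\widehat M$ shows that its squared Hilbert–Schmidt norm is at least $(n^3/2)(c/n)^2$. One of its $n^6$ entries therefore has mean square at least $c^2n^{-5}/2$. That entry is a signed sum of four errors of the form in the statement. □

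## 5 Conclusion

Extending the Latin hypercube of ranks by balanced coordinates gives a random walk method with the convergence exponent of QMC quadrature. Under (H1), (H2) and the grading condition (8), the discrepancy is $N^{-1}$ up to logarithms, in every dimension and for any number of steps. The cost per step is nearly linear in $N$. For any square-integrable path functional, the variance exceeds that of Monte Carlo by at most a factor $C(\log N)^2$.

The results are asymptotic. The constants depend on $d$ and $T$, the powers of $\log N$ have not been optimized, and we have made no numerical experiments. The sampler of Theorem 2(b) is more expensive than that of Theorem 1 and serves as an existence proof. For Brownian boxes involving a fixed number $m\ge2$ of arbitrary times, we have shown only that the best mean square error exponent lies between $4/3$ and $5/3$. Its exact value remains open, as does the extension of Theorem 1 to degenerate or discontinuous coefficients.
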